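# The Iteration between Variance and Bandwidth under a Truncated Risk Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap bandwidth selector of Heiler and Feng (1997) alternates between estimating the error variance and choosing a bandwidth. Its pilot stage uses Rice's risk estimate, truncated from below at its variance term. We ask what this iteration does, assuming an equidistant design and errors with all moments. The truncation gives the variance estimate a first-order role: for smooth non-polynomial curves, the usual difference-based estimate produces a loss of order $n^{-1/2}$ with limiting probability one half. Feeding the selected bandwidth directly back into the variance estimate succeeds with limiting probability $1$, $1/2$ or $0$, according to the factor by which it is inflated. For periodic curves and a periodically continued fit, we show that double smoothing turns the iteration into a contraction. For smooth curves, with a local linear fit and a quintic pilot, one pass improves the relative error of the bandwidth from $n^{-1/4}$ to $n^{-9/20}$, and both limit laws are non-normal. Under a polished tail condition alone, $O(\log\log n)$ passes bring the loss within a constant factor of the optimum. For some rough curves this number is necessary.

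**Key Words:** Local polynomial fitting, Bandwidth selection, Double smoothing, Discrepancy principle, Nonparametric variance estimation.

## 1 Introduction and motivation

Most bandwidth selectors need an estimate of the error variance, and theory says that it hardly matters which one is used. The criterion of Rice (1984) is asymptotically optimal with any consistent estimate; see Li (1987) and Härdle et al. (1988). In double smoothing (Müller 1985, Härdle et al. 1992), a root $n$ consistent estimate contributes only $O_p(n^{-1/2})$ to the relative error of the bandwidth.

Heiler and Feng (1997), henceforth HF, nevertheless re-estimate the variance from residuals and iterate. Their simulations show a large effect. Changing only the variance estimate reduces the mean squared error of their Rice-type bandwidth by 80 to 93 per cent. They regard such gains as a finite sample matter. What, then, does the iteration correct, and how many passes does it need?

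The answer lies in a detail of their procedure. A risk cannot be smaller than its variance part, so HF truncate Rice's criterion at the estimated variance part. This makes the level of the criterion matter as well as its shape. The level depends on the difference between the variance estimate and the *realized* noise level $n^{-1}\sum\epsilon_i^2$, and the iteration acts on this difference. We obtain the exact asymptotic loss of the truncated criterion, the stability thresholds of the iteration without double smoothing, and, for periodic curves, the limit laws and the speed of the full iteration.

Several ingredients are known. Li (1985) pointed out the $n^{-1/2}$ error in the level of unbiased risk estimates. Where the truncation is active, the selector behaves like the discrepancy principle. For that rule Blanchard et al. (2018) and Celisse and Wahl (2021) prove oracle bounds with an additive term of order $n^{-1/2}$. Here the corresponding term is identified exactly, and we show when recomputing the level from residuals removes it. Residual variance estimators were studied to second order by Hall and Marron (1990), and relative to the realized noise level by Golubev and Krymova (2018). Iterations that improve the exponent of a bandwidth step by step occur in the plug-in methods of Gasser et al. (1991) and Beran and Feng (2002). Truncated estimates of squared bias are also used by Claeskens and Hjort (2008). We know of no earlier analysis of the feedback between a truncated criterion and its variance estimate.

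Section 2 describes the procedure and section 3 treats the truncated criterion. Section 4 considers the iteration without double smoothing. The full iteration is analysed in section 5 for smooth curves and in section 6 for rough ones. Section 7 returns to the simulations of HF, and section 8 concludes. Proofs are in the appendix.

## 2 The estimators and the iteration

We observe $Y_i=m(i/n)+\epsilon_i$, $i=1,\dots,n$. We write $m$ also for the vector of function values, and put $\|z\|^2=n^{-1}\sum z_i^2$. Let $W_h$ and $L_g$ be the smoother matrices of local polynomial fits of odd degrees $p<p_p$, with weight function $K$ and bandwidths $h$ and $g$. Their orders are $r=p+1$ and $s=p_p+1$. The *ordinary* fit uses the data as they are. The *wrapped* fit continues them periodically, so that there is no boundary. We assume throughout:

**A1.** The $\epsilon_i$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite moments of all orders.

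**A2.** $K$ is a symmetric density, positive on $(-1,1)$, zero elsewhere and maximal at zero. Its derivative of order $r-1$ is Lipschitz on $\mathbb R$.

**A3.** Bandwidths range over $H_n=[N_0/n,\bar h]$. The constant $N_0$ is sufficiently large and the constant $\bar h$ sufficiently small, depending on $K$, $r$, $s$ and $m$.

The simulations of HF use the bisquare weight with $r=2$ and $s=6$, which satisfies A2. Put

$$B(h)=\|W_hm-m\|^2,\qquad \nu(h)=n^{-1}\operatorname{tr}W_h'W_h,\qquad V(h)=\sigma^2\nu(h).$$

The risk is $M=B+V$, with minimizer $h_{\rm M}$ and minimum $M^*$. The loss is $\mathrm{ASE}(h)=\|W_hY-m\|^2$. A subscript $s$ marks the same quantities for the pilot $L_g$.

Let $\hat\sigma_{\rm B}^2(h)=\|Y-W_hY\|^2$ be the mean squared residual. Given a variance estimate $v$, Rice's criterion and its truncated version are

$$\tilde R(h;v)=\hat\sigma_{\rm B}^2(h)-v+2vn^{-1}\operatorname{tr}W_h,\qquad \hat R(h;v)=\max\{\tilde R(h;v),\,v\nu(h)\}.$$

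HF do not display $\tilde R$. We use Rice's form, which is unbiased for $M$ when $v=\sigma^2$.

Let $K_a$ be the equivalent kernel of order $a$, and put $\kappa=\int K_r^2$ and $C_2=2K_r(0)-\kappa$. The correction factor of HF is

$$\mathrm{CF}=(2rC_2/\kappa)^{1/(2r+1)}.$$

It exceeds one, because $K_r(0)\ge\kappa$ (Loader 1999, section 2.3).

The iteration starts from the estimator of Gasser et al. (1986). Thus $v_0=\hat\sigma^2_{\rm G}$ is the average of $(Y_{i-1}-2Y_i+Y_{i+1})^2/6$. For $i=0,1,\dots$:

1. Choose $\hat g_i$ to minimize $\hat R_s(\cdot\,;v_i)$.
2. Choose $\hat h_i$ to minimize $\hat M(h)=v_i\nu(h)+\|(W_h-I)L_{\hat g_i}Y\|^2$.
3. Put $v_{i+1}=\hat\sigma^2_{\rm B}(\mathrm{CF}\,\hat h_i)$.

A bandwidth outside $H_n$ is replaced by the nearest endpoint. Here $\hat h_0$ is the double smoothing (DS) selector of HF, and a later iterate is their bootstrap (BS) selector. Our results are uniform in $i$, so no stopping rule has to be specified. The central quantities are

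$$S=\|\epsilon\|^2,\qquad D=v-S,\qquad D_i=v_i-S.$$

## 3 The truncated criterion

The first result applies to general linear smoothers indexed by an interval $H_n\subset(0,\bar h]$ with right endpoint $\bar h$. It requires:

**(S)** The operator norms of the $W_h$ are uniformly bounded, and $h\mapsto W_h$ is Lipschitz with constant $n^{O(1)}$. The function $\nu$ is strictly decreasing, and $|\operatorname{tr}W_h|\le Cn\nu(h)$.

Both the ordinary and the wrapped fit satisfy (S); see the appendix.

**Theorem 1.** *Assume A1 and (S). Let $m$ be bounded, with $\liminf B(\bar h)>0$ and $nM^*\ge n^\delta$ for some $\delta>0$. Let $\eta_n\to0$. Uniformly in $|D|\le\eta_n$, every minimizer $\hat h$ of $\hat R(\cdot\,;S+D)$ satisfies*

$$\mathrm{ASE}(\hat h)=\{1+o_p(1)\}\min_{h\in H_n}\big[V(h)+\max\{B(h),D\}\big] \tag{1}$$

*and $B(\hat h)\ge D-o_p(1)M(\hat h)$.*

The minimum in (1) lies between $\max(M^*,D)$ and $M^*+D_+$, where $D_+=\max(D,0)$. A small underestimate of $S$ therefore costs nothing to first order. An overestimate much larger than $M^*$ is paid for in full.

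**Corollary 1.** *Suppose in addition that $M^*=o(n^{-1/2})$ and that $\sqrt n(v-S)\to\Delta$ in distribution. Then $\sqrt n\,\mathrm{ASE}(\hat h)\to\Delta_+$ in distribution. If the mean squared second difference of $m$ is $o(n^{-1/2})$, then $v=\hat\sigma_{\rm G}^2$ gives $\Delta\sim N(0,17\sigma^4/9)$.*

The limit depends neither on the curve nor on the smoother. Using the true variance gives $\Delta\sim N(0,\operatorname{var}\epsilon_1^2)$. For normal errors this variance is $2\sigma^4$, so knowing $\sigma^2$ is slightly worse than using $\hat\sigma^2_{\rm G}$.

## 4 Iterating without double smoothing

An obvious shortcut omits the pilot. For a constant $c>0$, start from $v_0=\hat\sigma^2_{\rm G}$, let $\hat h_i$ minimize $\hat R(\cdot\,;v_i)$, and put $v_{i+1}=\hat\sigma_{\rm B}^2(c\hat h_i)$. HF advise against this for $c=\mathrm{CF}$, citing the variability of the Rice-type bandwidth. In fact the scheme is unstable.

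Let $c^*>1$ be the root of

$$c^{2r+1}-c=\mathrm{CF}^{2r+1}.$$

We say that the scheme *diverges* on events $E_n$ if there is a constant $C$ such that, for every sequence $\eta_n\to0$,

$$P\Big(E_n\cap\Big\{\max_{i\le C\log n}\mathrm{ASE}(\hat h_i)\le\eta_n\Big\}\Big)\to0 .$$

**Theorem 2.** *Use the ordinary or the wrapped fit. Let $m$ have $r$ continuous derivatives, with $m^{(r)}\not\equiv0$, and let it be periodic in the wrapped case. Then $P(D_0>0)\to1/2$, and the following hold.*

*(a) If $c<1$, then $\mathrm{ASE}(\hat h_i)/M^*\to1$ in probability, uniformly in $i\ge C\log n$, for some $C$.*

*(b) If $1<c<c^*$, then on $\{D_0\le0\}$ we have $\mathrm{ASE}(\hat h_i)/M^*\to1$ in probability, uniformly in $i\ge0$. On $\{D_0>0\}$ the scheme diverges.*

*(c) If $c>c^*$, the scheme diverges on the whole sample space.*

Since $1<\mathrm{CF}<c^*$, the correction factor always falls in case (b). For the local linear bisquare fit, $\mathrm{CF}=1.454$ and $c^*=1.516$. Each pass then multiplies a large positive $D_i$ by about $\mathrm{CF}^4=4.47$.

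## 5 The full iteration for smooth curves

From now on the fit is wrapped and $m$ is periodic and not constant. Write $X_n=O^*(a_n)$ if $X_n=o_p(n^\eta a_n)$ for every $\eta>0$. Put $\vartheta_a=\int_0^1(m^{(a)})^2$ and

$$\gamma=\frac{\min\{s,2(s-r)\}}{2s+1},\qquad A=\frac{2\vartheta_{r+s/2}}{(2r+1)\vartheta_r\vartheta_s^{1/2}},\qquad \tau_n^2=\frac{2\sigma^4\int(2K_r-K_r*K_r)^2}{n^2\,\mathrm{CF}\,h_{\rm M}} .$$

The rate stated by HF for both of their selectors is $n^{-\gamma}$. The order of $\tau_n$ is $n^{-(4r+1)/(4r+2)}$.

**Theorem 3.** *Let $m$ have $r+s$ continuous derivatives on the circle, and let $Z\sim N(0,1)$.*

*(a) If $3s>4r$, then*
$$n^{1/4}(\hat h_0/h_{\rm M}-1)\to A\sigma(17/9)^{1/4}Z_+^{1/2}\quad\text{in distribution}.$$

*(b) There are random variables $Z_n\to Z$ in distribution such that $\sup_{i\ge1}|D_i/\tau_n-Z_n|\to0$ in probability.*

*(c) If $s\le2r$, then with probability tending to one every $\hat g_i$, $i\ge1$, minimizes the untruncated criterion. Moreover $\sup_{i\ge1}|\hat h_i/h_{\rm M}-1|=O^*(n^{-\gamma})$.*

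*(d) If $s>2r$, then*
$$\sup_{i\ge1}\big|\tau_n^{-1/2}(\hat h_i/h_{\rm M}-1)-A(Z_n)_+^{1/2}\big|\to0\quad\text{in probability}.$$

For the local linear fit the exponents of the relative error are as follows. The entry $4/9$ in the last column is an upper bound in the $O^*$ sense.

| pilot degree | stated by HF | DS selector, $i=0$ | BS selector, $i\ge1$ |
|---|---|---|---|
| 3 | $4/9$ | $1/4$ | $4/9$ |
| 5 | $6/13$ | $1/4$ | $9/20$ |
| 7 | $8/17$ | $1/4$ | $9/20$ |

With the truncation, root $n$ consistency of $v$ does not give the rate $n^{-\gamma}$, even when there is no boundary. The first pass improves the rate itself, and further passes do not change the limit laws. The rate $n^{-\gamma}$ is recovered, up to the $O^*$ factor, exactly when $p_p\le2p+1$.

Part (b) shows that the bias cancellation behind CF survives a data-driven choice of bandwidth. The estimator of Hall and Marron (1990), with a kernel of order $r$ and its best nonrandom bandwidth, is at distance $n^{-4r/(4r+1)}$ from $S$. The distance $\tau_n$ is of smaller order. This does not conflict with their lower bound, since we assume more than $r$ derivatives.

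## 6 The full iteration for rough curves

For rough curves a single pass need not suffice. For $-n/2<j\le n/2$ let

$$\theta_j=n^{-1}\sum_{l=1}^n m(l/n)e^{-2\pi\mathrm ijl/n},\qquad \mu_j=|\theta_j|^2,\qquad\omega_j=2\pi|j|,$$

and let $T(\Omega)=\sum_{\omega_j\ge\Omega}\mu_j$. We use the polished tail condition of Szabó et al. (2015) in the following form.

**(P)** There are constants $\Lambda>1$ and $\Omega_0$ such that $T(\Lambda\Omega)\le T(\Omega)/2$ for all $\Omega\ge\Omega_0$ and all large $n$.

This rules out long gaps in the spectrum but prescribes no degree of smoothness.

**Theorem 4.** *Let $m$ be continuous on the circle and not constant.*

*(a) Under (P) there is a constant $C$ such that*
$$P\{\mathrm{ASE}(\hat h_i)\le CM^*\text{ for all }i\ge C\log\log n\}\to1 .$$

*(b) Suppose that $T(\Omega)\asymp\Omega^{-2\beta}$ uniformly for $1\le\Omega\le n$, where $1/2<\beta<r$. Put $\varrho=(2r-2\beta)/(2r+1)$. With probability tending to one, simultaneously for all $i\ge0$ and with nonrandom constants,*
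$$\mathrm{ASE}(\hat h_i)/M^*\asymp\max\{1,D_0/M^*\}^{\varrho^{\,i+1}}. \tag{2}$$

An example for (b) is $m(x)=\sum_{j\ge1}j^{-\beta-1/2}\cos2\pi jx$. On $\{D_0>0\}$, whose probability tends to $1/2$, the ratio $D_0/M^*$ is of order $n^{(2\beta-1)/(4\beta+2)}$. Any fixed number of passes then misses the optimal risk by a power of $n$. The inefficiency of $\hat h_{i_n}$ is bounded in probability if and only if

$$i_n\ge\frac{\log\log n}{\log(1/\varrho)}-O(1).$$

## 7 The simulation results revisited

The following comparison is informal. HF split their replications according to whether the second pass leaves the bandwidth unchanged (group A) or changes it (group B). This is a rough proxy for the sign of $D_0$.

Take their first curve with $n=100$, $\sigma=1$ and optimal bandwidth 8. The Rice-type bandwidth averages 7.8 in group A, 11.6 in group B and 9.7 overall. So about half of the samples behave well and the others are oversmoothed, as Corollary 1 predicts. Conditioning on the sign of $D_0$ should shift the mean of $\hat\sigma^2_{\rm G}$ by about $\pm\{34/(9\pi n)\}^{1/2}=\pm0.11$. The reported group means are 0.93 and 1.08. For $\hat\sigma^2_{\rm B}$, which tracks $S$, they are much closer, namely 0.95 and 0.98.

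## 8 Conclusions

Under a truncated criterion, a variance estimate should be judged by how far it exceeds the realized noise level. The iteration of HF repairs such an excess, and its double smoothing step is what makes the repair stable. The simplest way to avoid the excess loss is to minimize the untruncated criterion. If the truncation is kept, a pilot degree of at most $2p+1$ preserves the intended rate for smooth periodic curves after one pass.

Theorems 3 and 4 are proved only for the wrapped fit. Boundary terms may change the rates of Theorem 3 for the ordinary fit. We make no claim about the critical factors $c=1$ and $c=c^*$, or about the iteration for rough curves violating (P).

## Appendix: Proofs

Remainder terms are uniform in the bandwidths and in $D$ over the stated range. They may therefore be evaluated at data-dependent arguments. The relations $\lesssim$ and $\asymp$ hold with nonrandom constants on an event of probability tending to one. We write $\langle y,z\rangle=n^{-1}y'z$, and $|\cdot|$ for the Euclidean or Frobenius norm.

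### Quadratic forms

By Whittle (1960), for every $q\ge2$,

$$E|a'\epsilon|^q\le C_q|a|^q,\qquad E|\epsilon'G\epsilon-\sigma^2\operatorname{tr}G|^q\le C_q|G|^q .$$

Let $a$ and $G$ depend on one or two bandwidths, with Lipschitz constant $n^{O(1)}$. Markov's inequality on a polynomially fine grid gives, uniformly,

$$a'\epsilon=O^*(|a|+n^{-9}),\qquad \epsilon'G\epsilon-\sigma^2\operatorname{tr}G=O^*(|G|+n^{-9}). \tag{3}$$

The terms $n^{-9}$ are negligible below and are omitted. If $G$ has bounded operator norm and $e=E\|a+G\epsilon\|^2$, then (3) gives

$$\|a+G\epsilon\|^2=e+O^*(\sqrt{e/n}). \tag{4}$$

Put $Q_h=W_h+W_h'-W_h'W_h$ and $d(h)=n^{-1}\operatorname{tr}Q_h$. Since $|Q_h|\lesssim|W_h|$,

$$\begin{aligned}\hat\sigma^2_{\rm B}(h)-S&=B(h)+2\langle(I-W_h)'(I-W_h)m,\epsilon\rangle-\langle\epsilon,Q_h\epsilon\rangle\\&=B(h)-\sigma^2d(h)+O^*(\sqrt{M(h)/n}).\end{aligned} \tag{5}$$

We also use the following case of de Jong (1987, Theorem 5.2). Let $G_n$ be symmetric with zero diagonal, and let its operator norm be $o(|G_n|)$. Then $\epsilon'G_n\epsilon/(\sqrt2\sigma^2|G_n|)$ is asymptotically standard normal.

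### The weights

Consider the wrapped fit of order $a\in\{r,s\}$, and put $N=nh$. Its weights are $w_l=N^{-1}P_N(l/N)K(l/N)$. The coefficients of the polynomial $P_N$ are smooth functions of the Riemann sums $N^{-1}\sum_l(l/N)^bK(l/N)$. By A2 these sums differ from their limits by $O(1/N)$, and $N\partial_N$ applied to them is $O(1/N)$. Hence, for $|l|\le N$,

$$w_l=N^{-1}K_a(l/N)+O(N^{-2}),\qquad h\partial_hw_l=-N^{-1}(uK_a)'(l/N)+O(N^{-2}). \tag{6}$$

For $a=r$ it follows that, with relative errors $O(1/N)$,

$$\nu(h)\simeq\kappa/N,\qquad h\nu'(h)\simeq-\kappa/N,\qquad d(h)\simeq C_2/N. \tag{7}$$

The same holds for the pilot with its own constants. Absolute row and column sums are bounded, so (S) holds.

In the ordinary fit only a fraction $O(h)$ of the rows is different. In those rows the weights and their derivatives $h\partial_h$ are still $O(1/N)$. Thus (7) holds with an additional relative error $O(h)$, and (S) follows from A3.

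Let $\phi_h(j)=\sum_lw_l\cos(2\pi jl/n)$ be the eigenvalues of the wrapped fit. Put $t=h\omega_j$ and $\hat K_a(t)=\int K_a(u)\cos(tu)\,du$. Then

$$\phi_h(j)=\hat K_a(t)+O(t^a/N),\qquad h\partial_h\phi_h(j)=t\hat K_a'(t)+O(t^a/N). \tag{8}$$

For $t\ge1$ this follows from (6), because the Riemann sum error is $O(t/N)$. For $t<1$, first subtract from the cosine its Taylor polynomial of degree $a-1$. The sums and the integrals agree exactly on that polynomial.

Next, $1-\hat K_a(t)=\lambda_at^a+O(t^{a+2})$ with $\lambda_a>0$. Indeed $a!\lambda_a=(-1)^{a/2}\Pi_a(0)$, where $\Pi_a$ is the monic orthogonal polynomial of degree $a$ for $K$, whose zeros are simple, real and symmetric.

Finally, the $r$th differences of the weights are $O(N^{-r-1})$. Summation by parts and Parseval's identity give

$$|\phi_h(j)|\lesssim(1+t)^{-r},\qquad\sum_j\omega_j^{2r}\phi_h(j)^2\lesssim h^{-2r-1}. \tag{9}$$

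From now on $\phi_h$ refers to $W_h$, and $\psi_g$ denotes the eigenvalues of $L_g$.

### Proof of Theorem 1 and Corollary 1

Since $nM\ge n^\delta$, the remainders in (4) and (5) are $o_p(M)$. In particular $\mathrm{ASE}/M\to1$ uniformly. Also $v-\sigma^2=o_p(1)$ and $|d|\lesssim\nu$. From $\tilde R-v\nu=\hat\sigma_{\rm B}^2-v+vd$ we obtain

$$\hat R(h;v)=v\nu(h)+\{B(h)-D+o_p(1)M(h)\}_+ . \tag{10}$$

Put $M_D=V+\max(B,D)$, so that $M_D\ge M$. By (10), $\hat R+D=\{1+o_p(1)\}M_D$. Hence $M_D(\hat h)=\{1+o_p(1)\}\min M_D$.

The expression in braces in (10) is continuous in $h$ and positive at $\bar h$. Suppose it were negative at $\hat h$. Then $\hat R$ would equal the strictly decreasing function $v\nu$ just to the right of $\hat h$, which is impossible. Therefore $B(\hat h)\ge D-o_p(1)M(\hat h)$. This gives $M(\hat h)=\{1+o_p(1)\}M_D(\hat h)$, and (1) follows.

The first assertion of the corollary follows from $\max(M^*,D)\le\min M_D\le M^*+D_+$. For the second, let $b_n$ be the mean squared second difference of $m$. Expanding the squares gives

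$$D_0=\frac1n\sum_i\Big(-\frac43\epsilon_i\epsilon_{i+1}+\frac13\epsilon_i\epsilon_{i+2}\Big)+O_p\big(b_n+\sqrt{b_n/n}+1/n\big).$$

The leading term is asymptotically normal with variance $17\sigma^4/(9n)$. ⋄

### Proof of Theorem 2

Taylor's formula gives $B(h)\sim\lambda_r^2h^{2r}\int(m^{(r)})^2$ as $h\to0$ and $nh\to\infty$; see Ruppert and Wand (1994). By A3, $B\asymp h^{2r}$ on $H_n$. So Theorem 1 and Corollary 1 apply, and $P(D_0>0)\to1/2$.

Put $B_0=B(h_{\rm M})\asymp n^{-2r/(2r+1)}$ and $u=h/h_{\rm M}$. Then $B\sim B_0u^{2r}$ and $V\sim2rB_0/u$. Let $|D|\le\eta_n$ and $z=\max(1,D/B_0)$. Theorem 1 shows that $\hat u=\hat h/h_{\rm M}$ satisfies

$$\hat u^{2r}+2r/\hat u=\{1+o_p(1)\}(z+2rz^{-1/(2r)}),\qquad\hat u^{2r}\ge D/B_0-o_p(z).$$

The function $x+2rx^{-1/(2r)}$ has a strict minimum at 1, increases on $[1,\infty)$ and is asymptotic to $x$. Hence $\hat u^{2r}=z\{1+o_p(1)\}$.

By (5), (7) and the definition of CF, the next excess $D'=\hat\sigma^2_{\rm B}(c\hat h)-S$ satisfies

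$$D'/B_0=c^{2r}z-\mathrm{CF}^{2r+1}c^{-1}z^{-1/(2r)}+o_p(z). \tag{11}$$

Write $z'=\max(1,D'/B_0)$. Note that $|D'|\lesssim B_0z$, and that $z=1$ implies $\mathrm{ASE}(\hat h)/M^*\to1$.

If $c<1$, then $z'\le\max(1,qz)$ for some $q<1$. The iterates stay in a range $|D|\le\eta_n$. Initially $z\le n$, so $z=1$ after $O(\log n)$ passes. This proves (a).

At $z=1$ the leading term of (11) is below one exactly when $c<c^*$. The state $z=1$ is then invariant, which proves the first part of (b).

If $c>1$, then $z'\ge qz$ for some $q>1$ whenever $z$ exceeds a constant. On $\{D_0>0\}$ this holds from the start, apart from an event of vanishing probability, because $B_0=o(n^{-1/2})$. If $c>c^*$, then $z'\ge qz$ for all $z\ge1$.

In both cases, given $\eta_n\to0$, apply (11) on the range $|D|\le\eta_n'=\max(\eta_n^{1/2},n^{-1/4})$. The iterates leave this range within $O(\log n)$ passes. The last one inside has $B_0z\gtrsim\eta_n'$, so its loss exceeds $\eta_n$. ⋄

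### The pilot and the double smoothing criterion

Let $m$ be continuous, periodic and not constant. By (8) there is $t_0\in(0,1]$ such that $h\omega_j\le t_0$ implies

$$1-\phi_h(j)\asymp(h\omega_j)^r,\qquad1-\psi_h(j)\asymp(h\omega_j)^s,\qquad\psi_h(j)\ge1/2. \tag{12}$$

The expectation of $\|(W_h-I)L_gY\|^2$ is

$$\bar B(h,g)=\sum_j\{1-\phi_h(j)\}^2\psi_g(j)^2(\mu_j+\sigma^2/n).$$

Some fixed $j\ne0$ has $\mu_j$ bounded away from zero, and $\bar h\omega_j\le t_0$ by A3. Hence $B\gtrsim h^{2r}$, $\bar B\gtrsim h^{2r}$ and $B_s\gtrsim g^{2s}$. So Theorem 1 applies to both fits. By (4), for $|D|\le\eta_n$,

$$\hat M(h)=\{1+o_p(1)\}\{V(h)+\bar B(h,\hat g)\}. \tag{13}$$

The pilot bandwidth satisfies

$$B_s(\hat g)=\{1+o_p(1)\}D_++O(M_s^*),\qquad 1/(n\hat g)\lesssim M_s^*. \tag{14}$$

The first relation, and the second when $D\le0$, follow from Theorem 1. For $D>0$, let $g^*$ minimize $M_s$. Then (10) gives $v\nu_s(\hat g)\le\hat R_s(\hat g;v)\le\hat R_s(g^*;v)\lesssim M_s^*$.

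Put

$$\mathcal B_a(h)=\sum_j\min\{1,(h\omega_j)^{2a}\}\mu_j=2a\,h^{2a}\int_0^{1/h}\Omega^{2a-1}T(\Omega)\,d\Omega .$$

By (8) and (9), $B\lesssim\mathcal B_r$ and $B_s\lesssim\mathcal B_s$. Also

$$\bar B(h,g)\lesssim B(h)+\frac1{ng},\qquad\bar B(h,g)\lesssim\Big(\frac hg\Big)^{2r}\Big\{\mathcal B_r(g)+\frac1{ng}\Big\}. \tag{15}$$

### Proof of Theorem 3

Parseval's identity for differences of $m$ shows that $\sum\omega_j^{2(r+s)}\mu_j$ is bounded. Hence $\vartheta_{a,n}=\sum\omega_j^{2a}\mu_j\to\vartheta_a$ for integers $1\le a<r+s$. By (8),

$$B(h)=\lambda_r^2\vartheta_{r,n}h^{2r}\{1+O(h^2+1/N)\}, \tag{16}$$

and likewise for $B_s$. In particular $M_s^*\asymp n^{-2s/(2s+1)}$.

We work on the range $|D|\le n^{-1/2}\log n$, which contains $D_0$ with probability tending to one.

*Step 1: the bandwidth.* By (14), $\hat g\to0$ and $\hat g\gtrsim n^{-1/(2s+1)}$. So (15) gives $\bar B(h,\hat g)\asymp h^{2r}$. By (13), both $\hat h$ and $h_{\rm M}$ are of order $n^{-1/(2r+1)}$. They are therefore stationary points of their criteria.

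Let $\chi(t)=t^{1-2r}\frac{d}{dt}\{1-\hat K_r(t)\}^2$. This function is bounded and Lipschitz, with $\chi(0)=2r\lambda_r^2$. By (8),

$$h\partial_h\{1-\phi_h(j)\}^2=t^{2r}\{\chi(t)+O(1/N)\}.$$

Let $e_j$ be the discrete Fourier coefficients of the errors, and define

$$\Theta(h)=\sum_j\omega_j^{2r}\chi(h\omega_j)\mu_j,\qquad\hat\Theta(h)=\sum_j\omega_j^{2r}\chi(h\omega_j)\psi_{\hat g}(j)^2|\theta_j+e_j|^2 .$$

The difference $\hat\Theta-\Theta$ has three parts.

- The part linear in the errors is $O^*(n^{-1/2})$, by (3) and the boundedness of $\vartheta_{2r,n}$.
- The quadratic part is at most a constant times $\sum\omega_j^{2r}\psi_{\hat g}^2|e_j|^2$. By (3) and (9) this is $O^*(n^{-1}\hat g^{-2r-1})=O^*(n^{-\gamma})$.
- The remaining part contains the factor $\psi_{\hat g}^2-1$. The ratio $(1-\psi_{\hat g})/(\hat g\omega_j)^s$ is bounded and tends to $\lambda_s$ for each $j\neq0$. So this part equals $-2\lambda_s\chi(0)\vartheta_{r+s/2}\,\hat g^s\{1+o_p(1)\}$.

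Since $\Theta\to\chi(0)\vartheta_r$ and $B_s(\hat g)\sim\lambda_s^2\vartheta_s\hat g^{2s}$, we obtain

$$\hat\Theta(\hat h)/\Theta(\hat h)=1-\{(2r+1)A+o_p(1)\}B_s(\hat g)^{1/2}+O^*(n^{-\gamma}).$$

The bound on the quadratic part also shows that $\sum\omega_j^{2r}\psi_{\hat g}^2|\theta_j+e_j|^2\lesssim1$. With (7), the two stationarity equations therefore read

$$\hat h^{2r+1}\hat\Theta(\hat h)=\frac{v\kappa}n\{1+O(1/N)\},\qquad h_{\rm M}^{2r+1}\Theta(h_{\rm M})=\frac{\sigma^2\kappa}n\{1+O(1/N)\}. \tag{17}$$

Here $1/N=o(n^{-1/2})$, $v/\sigma^2=1+O^*(n^{-1/2})$ and $|\Theta(\hat h)-\Theta(h_{\rm M})|\lesssim h_{\rm M}|\hat h/h_{\rm M}-1|$. Dividing the equations and using (14) yields

$$\hat h/h_{\rm M}-1=\{A+o_p(1)\}D_+^{1/2}+O^*(n^{-\gamma}). \tag{18}$$

As $r$ and $s$ are integers, $3s>4r$ is equivalent to $\gamma>1/4$. So (a) follows from (18) and Corollary 1.

*Step 2: the variance.* The matrix $Q_h$ has constant diagonal $d(h)$. Put $U(h)=n^{-1}\sum_{i\ne l}(Q_h)_{il}\epsilon_i\epsilon_l$. Since $\|(I-W_h)^2m\|\lesssim h^{2r}$, the first line of (5) gives

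$$\hat\sigma^2_{\rm B}(h)-S=B(h)-d(h)S-U(h)+O^*(h^{2r}n^{-1/2}).$$

We have $\Theta(h_{\rm M})=2r\lambda_r^2\vartheta_{r,n}+O(h_{\rm M})$. By (7), (16), (17) and the definition of CF,

$$\frac{B(\mathrm{CF}\,\hat h)}{\sigma^2d(\mathrm{CF}\,\hat h)}=(\hat h/h_{\rm M})^{2r+1}\{1+O(h_{\rm M})\}.$$

Now $\gamma\ge4/(2r+5)$, and both this number and $1/4$ exceed $1/(4r+2)$. Hence (18) gives $|\hat h/h_{\rm M}-1|\lesssim n^{-\eta}h_{\rm M}^{1/2}$ for some $\eta>0$. Since $\tau_n\asymp h_{\rm M}^{1/2}/(nh_{\rm M})$, it follows that $B-dS=o_p(\tau_n)$ at the bandwidth $\mathrm{CF}\,\hat h$.

By (6), $|Q_h-Q_{h'}|\lesssim h^{-1/2}|h/h'-1|$ for $h\asymp h'$. So (3) gives $U(\mathrm{CF}\,\hat h)-U(\mathrm{CF}\,h_{\rm M})=o_p(\tau_n)$. Put $Z_n=-U(\mathrm{CF}\,h_{\rm M})/\tau_n$. Uniformly in $D$, the next excess is

$$D'=\tau_n\{Z_n+o_p(1)\}.$$

By (6), $\operatorname{var}Z_n\to1$, and de Jong's theorem shows that $Z_n$ is asymptotically normal. As $D'$ lies again in our range, induction proves (b).

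*Step 3: the later iterates.* If $s>2r$, then $\gamma=s/(2s+1)>(4r+1)/(8r+4)$. So (b) and (18) give (d).

If $s\le2r$, then $\tau_n=o(M_s^*)$, and (18) gives the rate in (c). By (5), any minimizer $g'$ of the untruncated criterion has $M_s(g')\sim M_s^*$. Hence $B_s(g')\asymp M_s^*$, which dominates $|D_i|$. By (10) the truncation is inactive at $g'$. Since $\hat R_s\ge\tilde R_s$ everywhere, every minimizer of $\hat R_s$ also minimizes $\tilde R_s$. ⋄

### Proof of Theorem 4

(a) Condition (P) yields a constant $b\in(0,r)$ such that $T(\Omega')\lesssim(\Omega/\Omega')^{2b}T(\Omega)$ for $\Omega'\ge\Omega\ge\Omega_0$. In particular $M^*\to0$. Also $D_0\to0$ in probability, because $m$ is continuous.

Apply (P) at $\Omega=t_0/(\Lambda h)$, which exceeds $\Omega_0$ by A3. At least half of $T(\Omega)$ lies in $[\Omega,t_0/h)$. Therefore

$$\sum_{h\omega_j\le t_0}(h\omega_j)^{2a}\mu_j\gtrsim\mathcal B_a(h),\qquad a\in\{r,s\}.$$

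With (12) this gives $B\asymp\mathcal B_r$ and $B_s\asymp\mathcal B_s\le\mathcal B_r$, so that $M_s^*\lesssim M^*$. It also gives

$$\bar B(h,g)\gtrsim(h/k)^{2r}\mathcal B_r(k),\qquad k=\max(h,g). \tag{19}$$

Let $|D|\le\eta_n$ and $J=\max(1,D/M^*)$. Comparing $\hat h$ with $h_{\rm M}$ in (13), and using (14) and (15), we get

$$V(\hat h)+\bar B(\hat h,\hat g)\lesssim M^*.$$

If $\hat h\ge\hat g$, then (19) gives $M(\hat h)\lesssim M^*$. Otherwise put $x=\hat h/\hat g$ and $T_0=T(1/\hat g)$. By (19) and (14),

$$x^{2r}T_0\le x^{2r}\mathcal B_r(\hat g)\lesssim M^*,\qquad T_0\le\mathcal B_s(\hat g)\lesssim JM^* .$$

Splitting the integral for $\mathcal B_r(\hat h)$ at $1/\hat g$, we find

$$\mathcal B_r(\hat h)\lesssim x^{2r}\mathcal B_r(\hat g)+x^{2b}T_0\lesssim M^*+(x^{2r}T_0)^{b/r}T_0^{1-b/r}\lesssim M^*J^{1-b/r}.$$

In both cases $M(\hat h)\lesssim M^*J^{1-b/r}$. By (5), the next excess satisfies $|D'|\lesssim M(\mathrm{CF}\,\hat h)\lesssim M(\hat h)$.

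Thus $J_i=\max(1,D_i/M^*)$ obeys $\log J_{i+1}\le(1-b/r)\log J_i+C$. This recursion keeps all $|D_i|$ below a fixed multiple of $M^*+|D_0|$, so it applies at every pass. Since $\log J_0\lesssim\log n$, part (a) follows.

(b) The hypothesis implies (P). It also gives $\mathcal B_r(h)\asymp\mathcal B_s(h)\asymp h^{2\beta}$ on $H_n$. Put $h_*=n^{-1/(2\beta+1)}$. Then $M^*\asymp M_s^*\asymp h_*^{2\beta}$, and (14) gives $(\hat g/h_*)^{2\beta}\asymp J$. By (15) and (19),

$$h^{2r}\max(h,\hat g)^{2\beta-2r}\lesssim\bar B(h,\hat g)\lesssim h^{2r}\hat g^{2\beta-2r}.$$

Let $h_1=h_*(\hat g/h_*)^\varrho$. Then $h_1\lesssim\hat g$ and $h_1^{2r}\hat g^{2\beta-2r}=1/(nh_1)$. Comparing $\hat h$ with $h_1$ in (13) gives

$$V(\hat h)+\bar B(\hat h,\hat g)\lesssim1/(nh_1).$$

The variance term forces $\hat h\gtrsim h_1$. The bias term forces $\hat h\lesssim h_1$, whether $\hat h\le\hat g$ or $\hat h>\hat g$. Therefore

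$$M(\hat h)\asymp\hat h^{2\beta}\asymp M^*J^\varrho .$$

By (5), $D'$ lies between $C^{-1}\hat h^{2\beta}-CM^*$ and $C\hat h^{2\beta}$. Hence $\max(D',M^*)\asymp M^*J^\varrho$, that is,

$$|\log J_{i+1}-\varrho\log J_i|\le C .$$

It follows that $|\log J_i-\varrho^i\log J_0|\le C/(1-\varrho)$ for all $i$, which proves (2).

For the remarks after the theorem, note that the mean squared second difference of $m$ is $O(n^{-2}+T(\sqrt n))=o(n^{-1/2})$. So Corollary 1 applies to $D_0$. ⋄
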